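\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust mean estimation under convex constraints\\ with heavy-tailed noise at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a mean in a known convex set $K$ of diameter $d\le\infty$ from $N$ observations. The noise is only known to have covariance at most $\sigma^2I$, and an adversary replaces a fraction $\varepsilon<1/32$ of the data. Let $\delta^{*2}$ be the Gaussian rate, determined by the local entropy of $K$. Peng, Prasadan and Neykov showed that this rate survives heavy tails under a condition which, for convex sets, amounts to $N\gtrsim\dim K$. We prove that for every $N\ge1$ the minimax squared $\ell_2$ risk is at most a constant times
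\[
\max\Big(\frac{\delta^{*4}}{\sigma^2\log(1+\delta^{*2}/\sigma^2)},\ \varepsilon\sigma^2\Big)\wedge d^2 .
\]
The first term is attained by an $\ell_1$ ball for every $N$ and every order of magnitude of $\delta^*/\sigma$. Thus, in units of $\sigma^2$, heavy tails can at worst square a large Gaussian risk over a convex set. Over star-shaped sets they can exponentiate it: without contamination, the rate for $s$-sparse vectors in $\R^n$ is $\sigma^2s((n/s)^{1/N}-1)$ for all $N$. The main tool is a dimension-free geometric theorem which turns an entropy bound for a convex set into a family of low-dimensional subspaces that detects every long chord.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Setting}

We work in the model of \cite{PPN}.

\begin{definition}\label{def:model}
Let $K\subseteq\R^n$ be a known nonempty set. The clean observations are $\tilde X_i=\mu+\xi_i$, $i\in[N]$, where $\mu\in K$ and the $\xi_i$ are i.i.d. Their law is an unknown member of the class $\Xi_{\sigma^2}$ of centered distributions with covariance $\preceq\sigma^2I$. An adversary $\mathcal C$, who knows the model, the estimator and the clean data, replaces at most $\varepsilon N$ observations, where $0\le\varepsilon<1/32$. We observe $X=\mathcal C(\tilde X)$. The values of $\sigma$ and $\varepsilon$ are known.
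\end{definition}

The minimax risk is
\[
\MM=\inf_{\hat\mu}\ \sup_{\mu\in K}\ \sup_{\xi\in\Xi_{\sigma^2}}\ \sup_{\mathcal C}\ \E\|\hat\mu(X)-\mu\|^2 .
\]
Write $h(\delta)$ for the local entropy of $K$ (Definition~\ref{def:entropy}), $d$ for its diameter, and
\begin{equation}\label{eq:deltastar}
\delta^*=\sup\{\delta\ge0:\ N\delta^2/\sigma^2\le h(\delta)\}.
\end{equation}
For star-shaped $K$, it is proved in \cite{PPN} that $\MM\asymp\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2$, provided that $N\gtrsim\sup_\delta h(\delta)$. A convex set has a relative interior point, so for convex $K$ this proviso reads $N\gtrsim\dim K$. It excludes the high-dimensional regime, where constraints matter most.

We ask how much heavy tails can cost when the proviso is dropped. For convex sets we obtain the answer up to universal constants. Theorem~\ref{thm:main} shows that, without contamination,
\begin{equation}\label{eq:price}
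\sup\Big\{\frac{\MM}{\sigma^2}:\ n\ge1,\ K\subseteq\R^n\text{ convex},\ \delta^{*2}\le t\sigma^2\Big\}\asymp\frac{t^2}{\log(1+t)}
\qquad\text{for all }N\ge1,\ t>0 .
\end{equation}
Contamination adds only $\varepsilon\sigma^2$ to this upper bound. Over star-shaped sets, the same supremum grows at least exponentially in $t$ (Theorem~\ref{thm:sparse}). So convex and star-shaped constraints, which obey one formula under Gaussian noise, behave very differently under heavy tails.

\subsection{Related Work}

Local entropy determines the minimax rate over convex sets under Gaussian noise \cite{Ney}, and over star-shaped sets under sub-Gaussian noise with contamination \cite{PN}. Neither result restricts $N$. Later work treats Gaussian noise near the breakdown point \cite{PeN}, anisotropic Gaussian noise \cite{Ham}, and robust regression \cite{LN}. Polynomial-time near-optimal estimators for certain type-2 convex bodies are given in \cite{Ney2}.

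The closest work is \cite{PPN}. Its estimator is a tournament of two-point tests whose error probability at separation of order $\delta$ is $\exp(-\Omega(N\log(1+\delta^2/\sigma^2)))$. The union bound behind it succeeds at scales where $h(\delta)\lesssim N\log(1+\delta^2/\sigma^2)$. This essentially covers the range $t\lesssim1$ of \eqref{eq:price}. For large $t$ it yields only a bound exponential in $t$, even when $K$ is a linear subspace.

Without constraints, optimal estimators under a covariance bound are known \cite{LM1,LM3}. The bounds for general norms in \cite{LM2,DL} contain a Rademacher average, which can be much larger than its Gaussian counterpart. The uniform estimator of \cite{BM} has Gaussian error for centered classes with an $L_4$--$L_2$ equivalence and approximately known $L_2$ distances. For an unconstrained mean in $\ell_p$ loss, \cite{ACHLZ} finds a small-sample phase in which the error is polynomial in the dimension. For sparse vectors and one observation, \cite{CCNT} shows that finite variance forces risk of order $\sigma^2n$. The authors of \cite{PPN} asked how this fits with their rate $\sigma^2s\log(n/s)/N$, and Theorem~\ref{thm:sparse} answers that question.

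Our proofs borrow several devices. Passing a Lipschitz surface through a net, by a Johnson--Lindenstrauss map followed by Kirszbraun's theorem, is due to \cite{CDPW}. Averaging independent points of a convex set is in the spirit of Maurey's method \cite{Pis}. Lemma~\ref{lem:diff} adapts the injection behind Ruzsa's triangle inequality \cite{TV}, and Lemma~\ref{lem:robust} uses the perceptron argument \cite{Nov}. Families of subspaces appear in the nonlinear widths of \cite{Tem}, and fitting a point of $K$ to estimates of its linear images resembles polyhedral estimation \cite{JN}. The new step is to take the \emph{tangent spaces} of the Lipschitz surface at a random average, and to show that they capture each summand while carrying little information about it.

\subsection{Organization of the Paper}

Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:frame} presents the geometric theorem and the estimator built from it. Section~\ref{sec:main} contains the main risk bounds, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} describes what remains open. Proofs are in the appendices.

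\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $B(\nu,r)$ for a closed Euclidean ball, and $P_V$ for the orthogonal projection onto a subspace $V$. We put $[N]=\{1,\dots,N\}$ and $K-K=\{x-y:x,y\in K\}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, $I(\cdot\,;\cdot)$ is mutual information, and logarithms are natural.

\begin{definition}[Local Metric Entropy]\label{def:entropy}
An $\eta$-packing of a set $A$ is a subset whose points are at mutual distances greater than $\eta$. Let $M(\eta,A)$ be the largest size of such a subset. For $\delta>0$, set
\[
h(\delta)=\log M^{\mathrm{loc}}(\delta,c)=\sup_{\nu\in K}\ \log M\big(\delta/c,\ B(\nu,\delta)\cap K\big),
\]
and let $h(0)=0$.
\end{definition}

As in \cite{PPN}, $c$ is a fixed large constant; any $c\ge15000$ will do. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend on $c$ only, and we have not tried to optimize them. An $\eta$-net of $A$ is a subset within distance $\eta$ of every point of $A$, so a maximal $\eta$-packing is an $\eta$-net. A volume comparison gives $h(\delta)\le n\log(1+2c)$, hence $\delta^*<\infty$. Since $h(\delta)=0$ for $\delta\ge cd$, we also have $\delta^*\le cd$.

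\section{Lower Bounds}\label{sec:lower}

\paragraph{Gaussian and Contamination Lower Bounds.} The known lower bounds need no condition on $N$. The entropy term below is the Gaussian minimax rate \cite{Ney,PN}, and the contamination term is from \cite[Section 2]{PPN}.

\begin{lemma}[\cite{Ney,PN,PPN}]\label{lem:known}
For every convex $K$ and every $N\ge1$, we have $\MM\gtrsim\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2$.
\end{lemma}

\paragraph{Heavy-Tailed Lower Bound.} In high dimension, the noise can imitate a large coordinate of the mean in all $N$ observations. Related effects underlie the lower bounds of \cite{CCNT,ACHLZ}.

\begin{lemma}\label{lem:spike}
Let $s\ge1$ and $b\ge2$ be integers, and let $r>0$ satisfy $(1+r^2/\sigma^2)^N\le2b$. Fix $s$ disjoint blocks of $b$ coordinates in $\R^n$. Suppose that $K$ contains every vector which equals $r$ at one coordinate of each block and vanishes elsewhere. Then $\MM\ge sr^2/10$, even when $\varepsilon=0$.
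\end{lemma}

\paragraph{Polynomial Dimension.} For $r\ge\sigma$, Lemma~\ref{lem:spike} needs a dimension exponential in $N$. A nearly quadratic loss also occurs when $N$ is a power of the dimension. The construction restricts a Reed--Muller codeword to a random line, as in local decoding \cite{Yek}.

\begin{lemma}\label{lem:rm}
For every prime $q$ and every $N\le q/2$ there is a symmetric convex set $K\subseteq\R^{q^3}$ for which, even when $\varepsilon=0$,
\[
\MM\ge\sigma^2q/4\qquad\text{and}\qquad\delta^{*2}\lesssim\sigma^2\sqrt{qN\log q}.
\]
\end{lemma}

\section{Framework of Robust Algorithm for Upper Bound}\label{sec:frame}

Under finite variance, a union bound over $e^h$ candidates is affordable only when $h$ is roughly at most $N$. A linear subspace of dimension $h$ is different: the mean in it can be estimated at cost $\sigma^2h/N$ however large $h/N$ is. Our plan is to convert most of the entropy of $K$ into linear dimension.

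\subsection{Norming Subspaces}

We first transfer the entropy bound from $K$ to its chords.

\begin{lemma}[Entropy of Chords]\label{lem:diff}
If $K$ is convex and $\delta>0$, then
\[
\log M\big(8\delta/c,\ (K-K)\cap B(0,\delta)\big)\le2h(\delta).
\]
\end{lemma}

The next theorem is the core of the paper.

\begin{theorem}[Norming Subspaces]\label{thm:geom}
Let $K\subseteq\R^n$ be convex, let $\delta>0$, and put $k=\lceil16h(\delta)\rceil+8$. For every integer $m\ge1$ there is a finitely supported probability distribution $w$ on linear subspaces of dimension at most $k$ such that
\begin{equation}\label{eq:norming}
w\Big\{V:\ \|P_Vx\|\ge\frac{\|x\|}{48}\Big\}\ \ge\ \beta:=\exp\Big[-1000\Big(\frac km+1\Big)\Big]
\end{equation}
for every $x\in K-K$ with $\|x\|\ge\sqrt m\,\delta$.
\end{theorem}

For $m=1$, a statement of this kind follows by taking the lines through the points of a net. The theorem says that restricting attention to chords $\sqrt m$ times longer divides the exponent by $m$, while the dimension stays of order $h(\delta)$.

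The idea is to average $m$ independent chords of length about $\sqrt m\,\delta$, with random coefficients in $[-1,1]$. By convexity the average is again a chord, and its length is about $\delta$. The entropy bound then places it near a fixed $k$-dimensional Lipschitz surface. Varying one coefficient moves the average along the corresponding chord while it stays near the surface, so the tangent space captures a fixed share of that chord. On the other hand, a point of the surface is described by $O(k)$ nats. It therefore carries only $O(k/m)$ nats about any one of the $m$ chords.

\subsection{Robust Estimation in a Subspace}

In each subspace we use a median-of-means estimator of the type studied in \cite{LM1,DL}. We need its moments up to order proportional to $N$, so we give a direct proof.

\begin{lemma}\label{lem:robust}
Let $V$ be a subspace of dimension at most $k$, and let $2\le p\le2\vee(N/16)$. There is an estimator $\hat\mu_V$ such that, for every mean $\mu\in\R^n$, every noise law in $\Xi_{\sigma^2}$ and every adversary,
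\[
\big(\E\|\hat\mu_V-P_V\mu\|^p\big)^{2/p}\lesssim\sigma^2\Big(\frac{k+p}{N}+\varepsilon\Big).
\]
\end{lemma}

\subsection{The Algorithm}\label{sec:alg}

Given a scale $\delta>0$, set
\begin{equation}\label{eq:param}
k=\lceil16h(\delta)\rceil+8,\quad L=\log\Big(1+\frac{\delta^2}{\sigma^2}\Big),\quad m=\Big\lceil\frac{64000\,k}{NL}\Big\rceil,\quad p=2\vee\Big(k\wedge\frac N{16}\Big).
\end{equation}
\begin{enumerate}
\item Take the distribution $w=(w_V)$ of Theorem~\ref{thm:geom} for these $\delta$ and $m$. It does not depend on the data.
\item For each $V$ in its support, compute $\hat\mu_V$ from Lemma~\ref{lem:robust}, using the whole sample.
\item Define
\[
\Phi(\nu)=\Big(\sum_Vw_V\|P_V\nu-\hat\mu_V\|^p\Big)^{1/p}.
\]
Return the first point $\hat\mu$ in a fixed dense sequence of $K$ with $\Phi(\hat\mu)\le\inf_K\Phi+\sigma/\sqrt N$.
\end{enumerate}
The same procedure serves for bounded and unbounded sets, and $K$ need not be closed.

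\section{Minimax Bounds for Convex Constraints}\label{sec:main}

\subsection{Upper Bound}

\begin{theorem}[Heavy-Tailed Upper Bound]\label{thm:upper}
Let $K$ be convex, $N\ge1$ and $\delta>0$. Uniformly over means in $K$, noise laws in $\Xi_{\sigma^2}$ and adversaries, the estimator of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:upper}
\E\|\hat\mu-\mu\|^2\lesssim\delta^2\Big(1+\frac{h(\delta)}{N\log(1+\delta^2/\sigma^2)}\Big)+\varepsilon\sigma^2 .
\end{equation}
\end{theorem}

\begin{remark}
The tournament of \cite{PPN} needs the fraction in \eqref{eq:upper} to be bounded. Over a convex set it may be arbitrarily large, and it enters only linearly. For $\delta\le\sigma$ the bound becomes the Gaussian trade-off $\delta^2+\sigma^2h(\delta)/N$ plus $\varepsilon\sigma^2$, with no relation required between $h(\delta)$ and $N$.
\end{remark}

\subsection{The Sharp Price of Heavy Tails}

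Let $\psi(t)=t^2/\log(1+t)$, with $\psi(0)=0$. Note that $\psi(t)\asymp t$ for $t\le1$.

\begin{theorem}[Main Theorem]\label{thm:main}
For every convex $K\subseteq\R^n$, every $N\ge1$ and every $\varepsilon\in[0,1/32)$,
\[
\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2\ \lesssim\ \MM\ \lesssim\ \max\big(\sigma^2\psi(\delta^{*2}/\sigma^2),\ \varepsilon\sigma^2\big)\wedge d^2 .
\]
Both sides are attained. For every $N\ge1$ and $t>0$, with $\varepsilon=0$, there are
\begin{enumerate}
\item[(a)] a Euclidean ball with $\delta^{*2}\asymp t\sigma^2$ and $\MM\asymp t\sigma^2$;
\item[(b)] an $\ell_1$ ball with $t\sigma^2\lesssim\delta^{*2}\le t\sigma^2$ and $\MM\asymp\psi(t)\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\eta\in(0,1)$ and take $N=\lceil q^\eta\rceil$ in Lemma~\ref{lem:rm}, with $q\to\infty$. This shows that even under the condition $N\ge n^{\eta/3}$, no bound $\MM\lesssim\sigma^2(1+\delta^{*2}/\sigma^2)^\kappa$ with $\kappa<2/(1+\eta)$ holds for all convex sets.
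\end{remark}

We also recover the Gaussian term under a condition on the entropy at the single scale $\sigma$. It allows $N$ to be far below $h(\sigma)$, as happens when the entropy is of the same order at the scales $\sigma$ and $2\delta^*\gg\sigma$.

\begin{corollary}\label{cor:gauss}
If $K$ is convex and $h(\sigma)\lesssim N(1+\delta^{*2}/\sigma^2)$, then $\MM\asymp\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2$.
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Sparse Vector Constraint}

The set of $s$-sparse vectors is star-shaped but not convex. We determine its rate at every sample size.

\begin{theorem}\label{thm:sparse}
Let $K=\{x\in\R^n:\|x\|_0\le s\}$ with $1\le s\le n/2$, and let $\varepsilon=0$. For every $N\ge1$,
\[
\MM\asymp\sigma^2s\big((n/s)^{1/N}-1\big).
\]
\end{theorem}

For $N=1$ this is the rate $\sigma^2n$ of \cite{CCNT}. It has the Gaussian order $\sigma^2s\log(n/s)/N$ exactly when $N\gtrsim\log(n/s)$, which is a factor $s$ below the condition of \cite{PPN}.

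For $s=1$ and $n\ge8$, the local entropy is of order $\log n$ at all scales \cite{PN}, so $\delta^{*2}\asymp\sigma^2(\log n)/N$. The risk is then $\sigma^2(\exp(\Theta(\delta^{*2}/\sigma^2))-1)$ up to constants. Hence convexity in Theorem~\ref{thm:main} cannot be relaxed to star-shapedness.

\subsection{\texorpdfstring{$\ell_1$}{l1} Ball Constraint}

The following balls are the extremal sets in Theorem~\ref{thm:main}(b).

\begin{lemma}\label{lem:l1}
Let $r>0$, $n=\lceil(1+r^2/\sigma^2)^N\rceil$ and $K=\{x\in\R^n:\|x\|_1\le r\}$. Then
\[
\MM\asymp r^2\qquad\text{and}\qquad\delta^{*2}\lesssim\sigma r\sqrt{\log(1+r^2/\sigma^2)}.
\]
\end{lemma}

\subsection{Convex Sets with Polynomial Entropy}

Suppose that $K$ is convex and $h(\delta)\le(\rho/\delta)^\alpha$ for some $\rho>0$ and $\alpha\in(0,2)$. Put $u=(\rho/\sigma)^\alpha/N$. Choosing $\delta=\sigma(1\wedge u^{1/(2+\alpha)})$ in \eqref{eq:upper} gives
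\[
\MM\lesssim\sigma^2\big(u^{2/(2+\alpha)}+u+\varepsilon\big)\qquad\text{for all }N\ge1 .
\]
For large $u$, the tournament condition $h(\delta)\lesssim N\log(1+\delta^2/\sigma^2)$ only gives $\sigma^2u^{2/\alpha}$, up to logarithms.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} gives the best possible bounds on the finite-variance risk over a convex set in terms of its Gaussian rate, at every sample size. It does not locate each individual set between the two bounds when $\delta^*\gg\sigma$. Parts (a) and (b) show that doing so requires more than $\delta^*$ and $N$.

Two further questions remain. The distribution in Theorem~\ref{thm:geom} comes from a minimax argument, and we do not know how to compute it efficiently. Also, Theorem~\ref{thm:sparse} concerns uncontaminated data, and we have not determined how contamination changes its exponent when $N\ll\log(n/s)$.

\appendix

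\section{Proofs for Lower Bounds}

We first record a bound for polytopes. Sudakov's inequality \cite[Section 7.4]{Ver} states that $\eta\sqrt{\log M(\eta,K)}\lesssim\E\sup_{x\in K}\ip Gx$ for a standard Gaussian vector $G$. If $K$ is the convex hull of $Q\ge2$ points of norm at most $r$, this expectation is at most $r\sqrt{2\log Q}$. Then $h(\delta)\lesssim r^2\delta^{-2}\log Q$, and \eqref{eq:deltastar} gives
\begin{equation}\label{eq:poly}
\delta^{*2}\lesssim\sigma r\sqrt{(\log Q)/N}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Choose the active coordinate of each block uniformly and independently. Given these choices, generate an observation as follows. Active coordinates equal $r$, and coordinates outside the blocks equal $0$. The remaining coordinates are independent. Each equals $r$ with probability $\theta=\sigma^2/(\sigma^2+r^2)$ and $-\sigma^2/r$ otherwise, so it has mean zero and variance $\sigma^2$. The noise law is therefore in $\Xi_{\sigma^2}$.

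In a given block, let $A$ be the set of coordinates which equal $r$ in all $N$ observations. The posterior of the active coordinate is uniform on $A$, so the Bayes risk of the block is $r^2\,\E(1-1/|A|)$. Moreover $|A|-1\sim\mathrm{Bin}(b-1,\theta^N)$ and $(b-1)\theta^N\ge(b-1)/(2b)\ge1/4$. Thus $\PP(|A|\ge2)\ge1-e^{-1/4}>1/5$, and each block contributes at least $r^2/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rm}]
Index the standard basis of $\R^{q^3}$ by $\mathbb F_q^2\times\mathbb F_q$. For a bivariate polynomial $f$ over $\mathbb F_q$ of total degree at most $N$, put
\[
\mu_f=\frac{\sigma}{\sqrt q}\sum_{z\in\mathbb F_q^2}e_{(z,f(z))}.
\]
Let $K$ be the convex hull of all $\pm\mu_f$. There are $q^{(N+1)(N+2)/2}$ polynomials and $\|\mu_f\|=\sigma\sqrt q$, so \eqref{eq:poly} gives the bound on $\delta^*$.

To generate an observation under $f$, draw one of the $q(q+1)$ affine lines $\ell\subset\mathbb F_q^2$ uniformly and output $\sigma\sqrt q\sum_{z\in\ell}e_{(z,f(z))}$. A point lies on $\ell$ with probability $1/q$, so the mean is $\mu_f$. Two distinct points lie on $\ell$ with probability $1/(q(q+1))$. The indicator vector of $\ell$ thus has covariance
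\[
\frac1{q+1}I-\frac1{q^2(q+1)}\mathbf 1\mathbf 1^\top\preceq\frac1qI ,
\]
and the observation has covariance $\preceq\sigma^2I$.

Draw $f$ uniformly, independently of the $N$ lines. Let $g$ be the product of $N$ affine forms defining these lines. It has degree $N$ and is nonzero at no fewer than $q^2-Nq\ge q^2/2$ points. Given the lines, $f$ and $f+g$ have the same law and produce the same data. Hence every estimator satisfies
\[
\E\|\hat\mu-\mu_f\|^2=\tfrac12\E\big[\|\hat\mu-\mu_f\|^2+\|\hat\mu-\mu_{f+g}\|^2\big]\ge\tfrac14\E\|\mu_f-\mu_{f+g}\|^2\ge\sigma^2q/4.\qedhere
\]
\end{proof}

\section{Proofs for Norming Subspaces}

Throughout this appendix, $h=h(\delta)$ and $D=K-K$. The set $D$ is convex and symmetric.

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Put $\rho=\delta/c$. Let $x_i=a_i-b_i$, $i\in[J]$, be an $8\rho$-packing of $D\cap B(0,\delta)$, where $a_i,b_i\in K$. Let $K_0\subseteq K$ be the convex hull of all the $a_i$ and $b_i$; it is compact. Take a maximal $\rho$-packing $\mathcal P$ and a maximal $\delta$-packing $\mathcal Q$ of $K_0$. A ball of radius $\delta$ centered in $K$ contains at most $e^h$ points of $\mathcal P$. Since $\mathcal Q$ is a $\delta$-net, $|\mathcal P|\le e^h|\mathcal Q|$.

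To each $(i,z)\in[J]\times\mathcal Q$, assign a pair $(u,v)\in\mathcal P^2$ with
\[
\Big\|u-\frac{a_i+z}2\Big\|\le\rho,\qquad\Big\|v-\frac{b_i+z}2\Big\|\le\rho .
\]
This is possible because both midpoints lie in $K_0$. We have $\|u-v-x_i/2\|\le2\rho$, so $\|u-v\|\le\delta/2+2\rho\le\delta$. At most $e^h|\mathcal P|$ pairs can therefore occur.

The assignment is injective. If $(i,z)$ and $(i',z')$ receive the same pair, then $\|x_i-x_{i'}\|\le8\rho$, which forces $i=i'$. Then $\|z-z'\|\le4\rho\le\delta$, which forces $z=z'$. Consequently $J|\mathcal Q|\le e^h|\mathcal P|\le e^{2h}|\mathcal Q|$.
\end{proof}

We will use four standard facts. The first is Kirszbraun's theorem \cite{Kir}; for the others see \cite{CT}.
\begin{enumerate}
\item[(F1)] A Lipschitz map from a subset of $\R^k$ to $\R^n$ extends to $\R^k$ with the same Euclidean Lipschitz constant.
\item[(F2)] If $U_1,\dots,U_m$ are independent, then $\sum_jI(U_j;Y)\le I(U_1,\dots,U_m;Y)$.
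\item[(F3)] If $Z\sim\mathcal N(0,\tau^2I_k)$ is independent of $W$, then $I(W;W+Z)\le\frac k2\log(1+\E\|W\|^2/(k\tau^2))$.
\item[(F4)] If an event has probability $\alpha$ under the joint law of $(U,Y)$ and probability $\alpha'$ under the product of the marginals, then $\alpha\log(1/\alpha')\le I(U;Y)+\log2$. This is data processing applied to the indicator of the event.
\end{enumerate}

\begin{lemma}[Tangent Space Lemma]\label{lem:tangent}
In the setting of Theorem~\ref{thm:geom}, put $a=1/30$ and $R=a\sqrt m\,\delta$. For every finitely supported probability distribution $\pi$ on $\{x\in D:\|x\|=R\}$, there is a subspace $V$ of dimension at most $k$ with
\[
\pi\{x:\|P_Vx\|\ge R/24\}\ge\beta .
\]
\end{lemma}

\begin{proof}
For a random vector $W$, write $\|W\|_{L_2}=(\E\|W\|^2)^{1/2}$.

\medskip\noindent\textbf{Step 1: a random average.}
Let $U_1,\dots,U_m\sim\pi$ and $g_1,\dots,g_m\sim\mathrm{Unif}[-1,1]$ be independent, and set
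\[
S=\frac1m\sum_{j=1}^mg_jU_j .
\]
Convexity and symmetry give $S\in D$. We have
\begin{equation}\label{eq:moments}
\E\|S\|^2=\frac{R^2}{3m}=\frac{a^2\delta^2}3,\qquad\E\|S\|^4\le\frac{3R^4}{m^2}=3a^4\delta^4 .
\end{equation}
For the second bound, expand the fourth power. Only terms whose indices occur in pairs have nonzero mean. There are at most $3m^2$ of them, and each is at most $R^4/m^4$.

By Lemma~\ref{lem:diff}, the set $D\cap B(0,\delta)$ has an $(8\delta/c)$-net $\Lambda$ with $|\Lambda|\le e^{2h}$. Let $\hat S$ be a point of $\Lambda$ nearest to $S$. The radial projection of $S$ onto $B(0,\delta)$ lies in $D$, so
\[
\|S-\hat S\|\le\frac{8\delta}c+(\|S\|-\delta)_+\le\frac{8\delta}c+\frac{\|S\|^2}{4\delta}.
\]
Since $8/c\le a^2/2$, it follows from \eqref{eq:moments} that
\begin{equation}\label{eq:quant}
\|S-\hat S\|_{L_2}\le a^2\delta .
\end{equation}

\noindent\textbf{Step 2: a Lipschitz surface through the net.}
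There is a deterministic $k\times n$ matrix $A$ such that
\begin{equation}\label{eq:JL}
\|A(u-v)\|\ge\tfrac12\|u-v\|\ \ (u,v\in\Lambda),\qquad\|AU_1\|_{L_2}\le2R,\qquad\|A(S-\hat S)\|_{L_2}\le2a^2\delta .
\end{equation}
To see this, draw $A$ with i.i.d.\ $\mathcal N(0,1/k)$ entries. Chernoff's bound gives $\PP(\chi^2_k\le k/4)\le(e^{3/4}/4)^{k/2}\le e^{-k/4}$, so the first property fails with probability at most $e^{4h-k/4}\le e^{-2}$. Since $\E_A\|Ax\|^2=\|x\|^2$, each of the other two fails with probability at most $1/4$, by Markov's inequality and \eqref{eq:quant}. These probabilities sum to less than one. Fix such an $A$.

The map $Au\mapsto u$, $u\in\Lambda$, is well defined and $2$-Lipschitz. Extend it by (F1), and convolve the extension with a smooth probability density of small support. This gives a smooth $2$-Lipschitz map $F:\R^k\to\R^n$ with $\|F(Au)-u\|\le a^2\delta$ for all $u\in\Lambda$.

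Let $Z\sim\mathcal N(0,\tau^2I_k)$ be independent of everything else, where $\tau\sqrt k=a^2\delta/2$, and put $Y=AS+Z$. Comparing $F(Y)$ with $F(A\hat S)$ gives
\[
\|F(Y)-S\|\le2\|A(S-\hat S)\|+2\|Z\|+a^2\delta+\|S-\hat S\| .
\]
By \eqref{eq:moments}--\eqref{eq:JL}, we obtain $\|F(Y)-S\|_{L_2}\le7a^2\delta\le\frac12\|S\|_{L_2}$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:corr}
\E\ip{F(Y)}S\ge\tfrac12\E\|S\|^2=\frac{R^2}{6m}.
\end{equation}

\noindent\textbf{Step 3: the tangent space captures a summand.}
Let $\nabla F(y)$ be the $n\times k$ Jacobian of $F$ at $y$, and let $V(y)$ be its range. Then $\dim V(y)\le k$, and $\nabla F(y)$ has operator norm at most $2$.

For $g\sim\mathrm{Unif}[-1,1]$ and smooth $\phi$, integration by parts gives $\E[g\phi(g)]=\E[\frac{1-g^2}2\phi'(g)]$. We use exchangeability of the pairs $(g_j,U_j)$, and then apply this identity in $g_1$ with all other variables fixed. Since $\partial Y/\partial g_1=AU_1/m$,
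\begin{align*}
\E\ip{F(Y)}S=\E\big[g_1\ip{F(Y)}{U_1}\big]
&=\frac1m\E\Big[\frac{1-g_1^2}2\ip{\nabla F(Y)AU_1}{U_1}\Big]\\
&\le\frac1m\E\big[\|AU_1\|\,\|P_{V(Y)}U_1\|\big]\le\frac{2R}m\|P_{V(Y)}U_1\|_{L_2}.
\end{align*}
The first inequality holds because $\nabla F(Y)AU_1$ lies in $V(Y)$ and has norm at most $2\|AU_1\|$. Together with \eqref{eq:corr}, this gives $\E\|P_{V(Y)}U_1\|^2\ge R^2/144$. As $\|P_{V(Y)}U_1\|\le R$, we conclude that
\begin{equation}\label{eq:event}
\PP\big(\|P_{V(Y)}U_1\|\ge R/24\big)\ge\frac1{144}-\frac1{576}=\frac1{192}.
\end{equation}

\noindent\textbf{Step 4: the tangent space says little about that summand.}
We have $\E\|AS\|^2=\E\|AU_1\|^2/(3m)\le4a^2\delta^2/3$, so $\E\|AS\|^2/(k\tau^2)\le16/(3a^2)=4800$. Exchangeability, (F2), data processing and (F3) give
\[
I(U_1;Y)\le\frac1mI(U_1,\dots,U_m;Y)\le\frac1mI(AS;Y)\le\frac k{2m}\log4801\le\frac{5k}m .
\]
Let $\alpha'$ be the probability of the event in \eqref{eq:event} when $U_1$ and $Y$ are drawn independently from their marginals. By (F4),
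\[
\log(1/\alpha')\le192\,(5k/m+\log2)\le1000\,(k/m+1).
\]
Finally, $\alpha'$ is the average of $\pi\{x:\|P_{V(y)}x\|\ge R/24\}$ over the law of $Y$. So this quantity is at least $\beta$ for some $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Let $R$ be as in Lemma~\ref{lem:tangent} and put $T=\{x\in D:\|x\|=R\}$. Every $x\in D$ with $\|x\|\ge\sqrt m\,\delta$ is a positive multiple of a point of $T$, and \eqref{eq:norming} is invariant under scaling. It therefore suffices to treat $x\in T$, and we may assume $T\ne\varnothing$.

Take a finite $(R/48)$-net $T_0\subseteq T$. A subspace $V$ of dimension at most $k$ defines the subset $\{x\in T_0:\|P_Vx\|\ge R/24\}$. Only finitely many subsets arise, and we keep one subspace for each. Consider the finite zero-sum game in which one player picks $x\in T_0$, the other picks a retained $V$, and the second player receives $\mathbf 1\{\|P_Vx\|\ge R/24\}$. By Lemma~\ref{lem:tangent}, every mixed strategy of the first player has a reply worth at least $\beta$. Von Neumann's minimax theorem gives a distribution $w$ with
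\[
w\{V:\|P_Vx_0\|\ge R/24\}\ge\beta\qquad\text{for all }x_0\in T_0 .
\]
If $x\in T$ and $\|x-x_0\|\le R/48$, then $\|P_Vx_0\|\ge R/24$ implies $\|P_Vx\|\ge R/48$. This proves \eqref{eq:norming}.
\end{proof}

\section{Proofs for Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
The case $V=\{0\}$ is trivial. If $N\le32$, then $p=2$ and $\varepsilon N<1$, so no point is corrupted and the projected sample mean works. Assume from now on that $N>32$, so that $p\le N/16$.

\medskip\noindent\textbf{The estimator.}
Let $J=\lceil8p\vee4\varepsilon N\rceil\le N$, and form $J$ disjoint blocks of $\lfloor N/J\rfloor$ observations. At most $J/4$ blocks contain a corrupted point. Let $\mathcal U$ be a finite $\frac12$-net of the unit sphere of $V$. For $v\in\mathcal U$, let $M_v$ be the $\lceil J/2\rceil$-th smallest inner product of $v$ with an observed block mean. Let $\hat\mu_V$ be the minimizer of least norm of $\max_{v\in\mathcal U}|\ip\theta v-M_v|$ over $\theta\in V$. Then
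\[
\|\hat\mu_V-P_V\mu\|\le2\max_{v\in\mathcal U}|\ip{\hat\mu_V-P_V\mu}v|\le4\max_{v\in\mathcal U}|M_v-\ip\mu v| .
\]
Let $Z_j$ be the projection onto $V$ of the average of the clean noise in block $j$. The $Z_j$ are independent and centered, with covariance $\preceq\tau^2P_V$, where $\tau^2=2J\sigma^2/N$. Put $b=\lceil J/4\rceil$. If $\|\hat\mu_V-P_V\mu\|>4t$, then at least $J/2$ observed block means deviate by more than $t$ in a common direction. At least $b$ of these blocks are clean. So, whatever the adversary does, there is a set $H\subseteq[J]$ of size $b$ for which the event
\[
\mathcal E_H=\{\text{some unit vector }v\text{ has }\ip{Z_j}v>t\text{ for all }j\in H\}
\]
occurs.

\medskip\noindent\textbf{The probability of $\mathcal E_H$.}
Fix $H$ and relabel it as $[b]$. Put $\lambda=bt^2/8$ and $y_0=0$. Call step $j$ \emph{regular} if
\[
\ip{Z_j}{y_{j-1}}\le\tfrac t2\|y_{j-1}\|\qquad\text{and}\qquad\|Z_j\|^2\le\lambda .
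\]
Set $y_j=y_{j-1}+Z_j$ at a regular step and $y_j=y_{j-1}$ otherwise. By Chebyshev's inequality, the conditional probability of an irregular step, given the past, is at most
\[
\frac{4\tau^2}{t^2}+\frac{8k\tau^2}{bt^2}\le\frac{t_0^2}{t^2},\qquad t_0^2:=8\tau^2\Big(1+\frac kb\Big).
\]
At a regular step, $\|y_j\|^2\le(\|y_{j-1}\|+t/2)^2+\lambda$. By induction, the norm after $\ell$ regular steps is at most $\ell t/2+\sqrt{\ell\lambda}$. On $\mathcal E_H$ it is at least $\ell t$, as one sees by taking the inner product with $v$. Hence $\ell\le4\lambda/t^2=b/2$, and at least $b/2$ steps are irregular. A union bound over their positions gives $\PP(\mathcal E_H)\le2^b(t_0/t)^b$ for $t\ge t_0$.

\medskip\noindent\textbf{Moments.}
There are at most $2^J\le16^b$ sets $H$, so
\[
\PP\big(\|\hat\mu_V-P_V\mu\|>4t\big)\le(32t_0/t)^b\qquad\text{for all }t>0 .
\]
Since $b\ge2p$, integration gives $\E\|\hat\mu_V-P_V\mu\|^p\le2(128t_0)^p$. It remains to note that
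\[
t_0^2\le\frac{16\sigma^2(J+4k)}N\lesssim\sigma^2\Big(\frac{k+p}N+\varepsilon\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $d\le\delta/c$, the claim holds because $\hat\mu\in K$. Otherwise convexity provides two points of $K$ whose distance lies in $(\delta/c,\delta]$. Then $h(\delta)\ge\log2$, and so $k\lesssim h(\delta)$.

Put $x=\hat\mu-\mu\in K-K$. If $\|x\|\ge\sqrt m\,\delta$, then Theorem~\ref{thm:geom} and Minkowski's inequality give
\[
\frac{\beta^{1/p}}{48}\|x\|\le\Big(\sum_Vw_V\|P_Vx\|^p\Big)^{1/p}\le\Phi(\hat\mu)+\Phi(\mu)\le2\Phi(\mu)+\frac\sigma{\sqrt N}.
\]
By Jensen's inequality, Lemma~\ref{lem:robust} and $p\le k$,
\[
\E\Phi(\mu)^2\le\Big(\sum_Vw_V\,\E\|\hat\mu_V-P_V\mu\|^p\Big)^{2/p}\lesssim\sigma^2\Big(\frac kN+\varepsilon\Big).
\]
Therefore
\begin{equation}\label{eq:assembled}
\E\|x\|^2\lesssim m\delta^2+\beta^{-2/p}\sigma^2\Big(\frac kN+\varepsilon\Big).
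\end{equation}
We have $1/p\le1/2$ and $1/p\le1/k+16/N$. Hence
\[
\log\beta^{-2/p}=\frac{2000}p\Big(\frac km+1\Big)\le3000+\frac{32000\,k}{mN}.
\]
The last fraction is at most $L/2$ by \eqref{eq:param}. If $k\le N$ it is also at most a constant, while if $k>N$ then $\varepsilon\le k/N$. In both cases
\[
\beta^{-2/p}\Big(\frac kN+\varepsilon\Big)\lesssim e^{L/2}\frac kN+\varepsilon .
\]
Since $\sinh(L/2)\ge L/2$, we have $e^{L/2}\le(e^L-1)/L=\delta^2/(\sigma^2L)$. Also $m\lesssim1+k/(NL)$. Substituting into \eqref{eq:assembled} gives
\[
\E\|x\|^2\lesssim\delta^2+\frac{\delta^2k}{NL}+\varepsilon\sigma^2,
\]
which is \eqref{eq:upper} because $k\lesssim h(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:known}. For the upper bound, a constant estimator in $K$ gives $\MM\le d^2$, which also settles the case of a single point. Otherwise $h(\delta)\ge\log2$ for small $\delta>0$, so $t^*:=\delta^{*2}/\sigma^2>0$. By \eqref{eq:deltastar}, $h(2\delta^*)<4Nt^*$. Theorem~\ref{thm:upper} with $\delta=2\delta^*$ gives
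\[
\MM\lesssim\sigma^2t^*\Big(1+\frac{t^*}{\log(1+t^*)}\Big)+\varepsilon\sigma^2\le2\sigma^2\psi(t^*)+\varepsilon\sigma^2 .
\]

For (a), take $K=B(0,r)\subset\R^n$ with $r=\sigma\sqrt t$ and $n\ge Nt$. Comparing volumes gives $h(r)\ge n\log c\ge Nt$, so $r\le\delta^*\le2cr$. Then $r^2\lesssim\MM\le r^2$, by Lemma~\ref{lem:known} and the zero estimator.

For (b), rescale so that $\sigma=1$. Let $C\ge2$ be an admissible constant in the bound on $\delta^{*2}$ in Lemma~\ref{lem:l1}. Take the ball of that lemma, with $r$ defined by $Cr\sqrt{\log(1+r^2)}=t$. Then $t^*\le t$. If $r\ge1$ then $r\le t$, and if $r\le1$ then $r^2\le t$. Either way $\log(1+r^2)\le2\log(1+t)$, so
\[
\MM\gtrsim r^2=\frac{t^2}{C^2\log(1+r^2)}\gtrsim\psi(t).
\]
On the other hand, $\psi(u)/u$ is increasing in $u$, so the upper bound already proved gives $\MM\lesssim\psi(t^*)\le(t^*/t)\psi(t)$. Hence $\MM\asymp\psi(t)$ and $t^*\gtrsim t$.
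\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
If $\delta^*\le\sigma$, the two sides of Theorem~\ref{thm:main} agree up to a constant. If $\delta^*>\sigma$, then Theorem~\ref{thm:upper} with $\delta=\sigma$ gives $\MM\lesssim\sigma^2(1+h(\sigma)/N)\lesssim\delta^{*2}$. Combine this with $\MM\le d^2$ and Lemma~\ref{lem:known}.
\end{proof}

\section{Proofs for Examples}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Put $\kappa=n/s\ge2$ and rescale so that $\sigma=1$. The lower bound is Lemma~\ref{lem:spike} with $b=\lfloor\kappa\rfloor$ and $r^2=\kappa^{1/N}-1$.

For the upper bound, we first show that $\MM\lesssim s\kappa^{1/N}$ for every $N$. We estimate each coordinate separately. Let $Y_1,\dots,Y_N$ be the values of one coordinate and let $\theta$ be their expectation. With $\bar Y$ their average, put
\[
W=\frac1N\sum_i(Y_i-\bar Y)^2,\qquad t^2=16\kappa^{1/N},\qquad T=\bar Y\,\mathbf 1\{\bar Y^2\ge t^2(1+W)\}.
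\]
We always have $|T-\bar Y|\le t\sqrt{1+W}$, and $\E W\le1$. So for every $\theta$,
\begin{equation}\label{eq:on}
\E(T-\theta)^2\le2+4t^2\le5t^2 .
\end{equation}

Now let $\theta=0$. If $T\ne0$, then $|\bar Y|\ge t$, and each $i$ with $|Y_i|<t/2$ satisfies $|Y_i-\bar Y|\ge|\bar Y|/2$. There are at most $4NW/\bar Y^2\le4N/t^2$ such indices. Let $\mathcal G_i$ be the event that at least $N-1-4N/t^2$ of the variables $Y_j$, $j\ne i$, have modulus at least $t/2$. Then $\{T\ne0\}\subseteq\mathcal G_i$, and $\mathcal G_i$ is independent of $Y_i$. Using $\bar Y^2\le N^{-1}\sum_iY_i^2$, Chebyshev's inequality and a union bound, we get
\begin{equation}\label{eq:off}
\E T^2\le\frac1N\sum_i\E Y_i^2\,\PP(\mathcal G_i)\le2^N\Big(\frac4{t^2}\Big)^{N-1-4N/t^2}\le t^2\Big(\frac{16}{t^2}\Big)^N=\frac{t^2}\kappa .
\end{equation}
The second inequality is trivial if the exponent is not positive. The third uses $x^{1/x}\le2$ at $x=t^2/4$. Summing \eqref{eq:on} over the support of $\mu$ and \eqref{eq:off} over the other coordinates bounds the risk by $6st^2=96s\kappa^{1/N}$.

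If $N\le\log\kappa$, then $\kappa^{1/N}\le2(\kappa^{1/N}-1)$ and we are done. Otherwise form $N'=\lceil\log\kappa\rceil\le N$ disjoint blocks of $\lfloor N/N'\rfloor$ observations. The block means are i.i.d.\ with mean $\mu$ and covariance $\preceq(2N'/N)I$. Applying the first bound to them gives
\[
\MM\lesssim\frac{N'}N\,s\,\kappa^{1/N'}\lesssim\frac{s\log\kappa}N\le s(\kappa^{1/N}-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:l1}]
Rescale so that $\sigma=1$, and note that $n\ge2$. Lemma~\ref{lem:spike} with $s=1$ and $b=n$ gives $\MM\ge r^2/10$, and the zero estimator gives $\MM\le r^2$. If $r\ge1$, then $\log(2n)\le3N\log(1+r^2)$, and the bound on $\delta^*$ follows from \eqref{eq:poly} with $Q=2n$. If $r<1$, then $\delta^{*2}\le c^2d^2=4c^2r^2\lesssim r\sqrt{\log(1+r^2)}$.
\end{proof}

\end{document}
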